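# Deterministic Construction of a High Dimensional Schatten $p$ Section in the Trace Class for any $1<p<2$

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $S_p^n$ be the space of complex $n\times n$ matrices with the Schatten $p$-norm. For fixed $1\le r<p<2$ and $\epsilon>0$, we show that $S_p^n$ embeds linearly into $S_r^N$ with distortion $1+\epsilon$ and $N=O(n)$. For any fixed $\eta>0$, constant distortion is possible with $N\le(1+\eta)n$. We also obtain a subspace of dimension at least $(1-\eta)n^2$ on which the normalized Schatten $p$ and $r$ norms agree up to a constant. For rational $p$ and $r$, all three objects are constructed deterministically in polynomial time.

The two embeddings are matrix analogues of theorems of Johnson and Schechtman. To our knowledge, their existence was not known even by a probabilistic argument. The subspace is the matrix analogue of Karnin's $\ell_p$ section of $\ell_1^n$.

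## 1 Introduction

How large must a space of one kind be in order to contain a given $n$-dimensional normed space? When the host is $\ell_1^N$, there are important cases in which a linear dimension suffices. The space $\ell_2^n$ embeds into $\ell_1^{O(n)}$ with distortion $1+\epsilon$ [FLM77], and into $\ell_1^{(1+\eta)n}$ with constant distortion [Kas77]. Johnson and Schechtman [JS82] proved the first statement for $\ell_p^n$, $1<p<2$. After work of Naor and Zvavitch [NZ01], they proved the second as well [JS03] (see also [FG11]).

These proofs are probabilistic, and much effort has gone into replacing them by algorithms. For $p=2$, the constructions of [Ind07, GLR08] lose a superconstant factor in the dimension or in the distortion. Karnin [Kar10] showed that such losses can be avoided below $p=2$. He constructed a subspace of $\mathbb R^n$ of dimension $(1-\eta)n$ on which the normalized $\ell_p$ and $\ell_1$ norms are equivalent. His subspace is the kernel of a dimension reducing map that is bounded on all vectors and bounded below on sparse ones. Related sparse maps are studied in [GMM22].

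For matrices, the role of $\ell_1^N$ is played by the trace class $S_1^N$. The Euclidean space $S_2^n$ embeds into $S_1^{O(n)}$ by a random map [FLM77]. For $1<p<2$, Junge [Jun00] embedded $S_p$ isometrically into the predual of a von Neumann algebra, and operator space versions were given by Junge and Parcet [JP10]. These embeddings are built from many independent copies of the matrix algebra, and we do not know how to extract a linear dimension bound from them.

Here we prove a linear bound, and we do so by a deterministic construction.

Table 1: Linear embeddings for $1<p<2$. Constants depend on $p,\epsilon,\eta$.

| Space | Host | Distortion | Method | Paper |
|---|---|---|---|---|
| $\ell_p^n$ | $\ell_1^{O(n)}$ | $1+\epsilon$ | random | [JS82] |
| $\ell_p^n$ | $\ell_1^{(1+\eta)n}$ | $O(1)$ | random | [JS03, FG11] |
| $S_2^n$ | $S_1^{O(n)}$ | $1+\epsilon$ | random | [FLM77] |
| $S_p$ | infinite dimensional noncommutative $L_1$ | $1$ | stable process | [Jun00] |
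| $S_p^n$ | $S_1^{O(n)}$ | $1+\epsilon$ | explicit | this paper |
| $S_p^n$ | $S_1^{(1+\eta)n}$ | $O(1)$ | explicit | this paper |

### 1.1 Definitions and statement of the results

Write $\mathbb M_n$ for the complex $n\times n$ matrices, $\tau=\mathrm{tr}/n$ for the normalized trace, and $|X|=(X^*X)^{1/2}$. Put
$$\|X\|_{S_u}=(\mathrm{tr}|X|^u)^{1/u},\qquad \|X\|_u=(\tau|X|^u)^{1/u}.$$
The normalized norm $\|X\|_u$ increases with $u$.

**Definition 1.1.** *A linear map $T$ between normed spaces has distortion at most $\kappa$ if, for some $c>0$, we have $c\|X\|\le\|TX\|\le\kappa c\|X\|$ for all $X$. A sequence of maps or subspaces is explicit if a deterministic algorithm outputs the matrix of the $n$-th map, or a basis of the $n$-th subspace, over $\mathbb Q(i)$ in time $\mathrm{poly}(n)$.*

**Theorem 1.2.** *Fix $1\le r<p<2$ and $\epsilon,\eta\in(0,1)$. There is $C_*=C_*(p,r,\epsilon,\eta)$ such that the following exist for every $n$.*

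1. *A linear map $S_p^n\to S_r^N$ with $N\le C_*n$ and distortion at most $1+\epsilon$.*
2. *A linear map $S_p^n\to S_r^N$ with $N\le(1+\eta)n$ and distortion at most $C_*$.*
3. *A subspace of $\mathbb M_n$ of dimension at least $(1-\eta)n^2$ on which $\|X\|_p\le C_*\|X\|_1$.*

*If $p$ and $r$ are rational, all three are explicit.*

Counting dimensions gives $N\ge n$ for any embedding, so the order of $N$ is optimal. We do not estimate $C_*$, and the proof does not cover $p=2$.

All three parts follow from one dimension reducing map. It is an almost isometric matrix version of the norm preserving matrices of [Kar10].

**Theorem 1.3.** *Fix $1\le r<p<2$ and $\epsilon,\eta\in(0,1)$. There are $\delta,B>0$ such that for all large $n$ there is a linear map $T:\mathbb M_n\to\mathbb M_{n'}$, with $n'\le\eta n$, satisfying:*

- *$\|TX\|_r\le B\|X\|_p$ for every $X$;*
- *$(1-\epsilon)\|X\|_p\le\|TX\|_r\le(1+\epsilon)\|X\|_p$ whenever $\|X\|_1\le\delta\|X\|_p$.*

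*If $p$ and $r$ are rational, $T$ is explicit.*

*Proof of Theorem 1.2 from Theorem 1.3.* For part 1, pad $X$ with zeros to a matrix $X'\in\mathbb M_{Ln}$. Then $\|X'\|_1\le L^{1/p-1}\|X'\|_p\le\delta\|X'\|_p$ for a large constant $L$. Apply $T$, with error $\epsilon/3$, to $X'$.

For part 2, use $X\mapsto X\oplus(n/n')^{1/r}TX$. The $r$-th power of the $S_r$ norm of the image is $n(\|X\|_r^r+\|TX\|_r^r)$. Both terms in parentheses are $O(\|X\|_p^r)$. If $\|X\|_1>\delta\|X\|_p$ the first is $\Omega(\|X\|_p^r)$, and otherwise the second is.

For part 3, take $\ker T$. Parts 2 and 3 are trivial for bounded $n$. □

### 1.2 Application to sketching

A linear sketch estimates a norm of a matrix from a few, possibly random, linear functionals of its entries. The number of functionals required for Schatten norms is studied in [LNW14]. Composing a sketch with the map in part 1 shows that the trace norm is the hardest of these norms below $p=2$.

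**Corollary 1.4.** *Fix $1<p<2$ and $\epsilon>0$. There is an integer $L$ with the following property. If $k$ functionals suffice to estimate the trace norm on $\mathbb M_{Ln}$ within a factor $\kappa$, then $k$ functionals suffice to estimate the Schatten $p$-norm on $\mathbb M_n$ within a factor $(1+\epsilon)\kappa$, with the same success probability.*

### 1.3 Our techniques

We start from the series representation of stable variables, in the form used by Pisier [Pis83]. Take copies of $X$ with weights $i^{-1/p}$, $i\ge1$. A singular value $\sigma$ then produces about $(\sigma/x)^p$ values above $x$. So the pooled singular values depend essentially only on $\|X\|_p$. Adding the copies freely turns this fact into a statement about a norm. However, a rank one matrix needs about $n$ copies, and all of them must fit in a matrix of size $O(n)$, for every $X$ at once.

We group the copies by scale. Scale $s$ is responsible for about $4^s$ copies, and these matter only on a part of $X$ of relative rank about $4^{-s}$. Each scale uses two maps.

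- The first map shrinks the matrix by a factor quasi-polynomial in $s$ and only repeats the singular values of low rank inputs. This makes room for all the scales together.
- The second map is a composition of partial transpositions. It produces nearly all the required copies and has the optimal $L_2$ norm.

Both maps rest on one structure. As in [CRVW02, Kar10], an expander reduces the problem to a small block, and a stronger object handles that block. For matrices, the block is a tensor factor and may be entangled with the rest. We therefore build the small object from a quantum-proof extractor [Tre01, DPVR12].

The main difficulty is the small part of the input on which the expander fails, since shrinking amplifies that part. We show that the amplification occurs only when the failure happens on the row side and on the column side together. The resulting error is small in every $L_q$ with $q<2$, though our estimate does not make it small in $L_2$. Choosing $q$ between $p$ and $2$ lets us sum the errors over all scales.

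### 1.4 Organization

Section 2 collects known tools. Section 3 constructs the two maps used at each scale. Section 4 assembles them, and Section 5 proves Theorem 1.3. The small object is constructed in Appendix A.

## 2 Preliminaries

Logarithms are binary, and $C,C_1,C_2,\dots$ are sufficiently large absolute constants. We write $\|X\|$ for the operator norm and $\|X\|_{HS}=\|X\|_{S_2}$. For $X\in\mathbb M_n$, put $\mathrm{rk}X=\mathrm{rank}(X)/n$. The partial trace over a tensor factor $\mathbb C^D$ is $\mathrm{tr}_D$. Intermediate matrices are computed to any requested precision, and we round only at the end.

We use the following standard facts.

- Hölder's inequality, including $\|Z\|_u\le\|Z\|_1^\theta\|Z\|_2^{1-\theta}$ for $1\le u\le2$ and $\theta=2/u-1$.
- Riesz–Thorin interpolation for Schatten classes.
- The Powers–Størmer inequality $\|\sqrt P-\sqrt Q\|_{HS}^2\le\|P-Q\|_{S_1}$ for $P,Q\ge0$.
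- The inequality $\mathrm{tr}(P+Q)^a\le\mathrm{tr}P^a+\mathrm{tr}Q^a$ for $P,Q\ge0$ and $0<a\le1$.

### 2.1 Quantum Expanders

**Lemma 2.1** ([LPS86], see [Har08]). *For every $n$ and $h$ one can construct $8^h$ unitaries $U_y\in\mathbb M_n$, in time $\mathrm{poly}(n,8^h)$, such that*
$$\|\mathbb E_yU_yZU_y^*-\tau(Z)I\|_2\le0.81^h\|Z\|_2\quad\text{for all }Z.$$

Indeed, [LPS86] gives six rotations whose sum has norm at most $2\sqrt5$ in each nontrivial irreducible representation of $SO(3)$. Lift them to the $n$-dimensional irreducible representation of $SU(2)$. Conjugation on the traceless matrices is a sum of nontrivial irreducible representations of $SO(3)$. Add two copies of the identity and take words of length $h$.

**Lemma 2.2.** *Let $m\ge2$ and $0<\lambda\le1/2$. There is a power of two $D_0\in[1/\lambda,(m/\lambda)^C]$ with the following property. For every $n_0$ one can construct unitaries $V_1,\dots,V_m$ on $\mathbb C^{D_0}\otimes\mathbb C^{n_0}$, in time $\mathrm{poly}(D_0n_0)$, such that the maps $\pi_i(Z)=V_i(I\otimes Z)V_i^*$ satisfy*
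$$\big|\tau(\pi_i(Z)^*\pi_{i'}(Z'))-\overline{\tau(Z)}\tau(Z')\big|\le\lambda\|Z\|_2\|Z'\|_2\qquad(i\ne i').$$

*Proof.* Take the least $h$ with $0.81^h\le\lambda$ and $8^h\ge m$. Index the unitaries of Lemma 2.1 by a field with $8^h$ elements, and choose distinct elements $f_1,\dots,f_m$. Put $V_i=\bigoplus_{y,y'}U_{y+f_iy'}$. For $i\neq i'$ the two labels are independent and uniform. So the inner product equals that of $\mathbb E_yU_yZU_y^*$ and $\mathbb E_yU_yZ'U_y^*$, and Lemma 2.1 applies. □

### 2.2 Choosing Signs

**Lemma 2.3** ([Tro12], derandomized as in [WX08]). *Given $u\times v$ matrices $Z_1,\dots,Z_d$, one can find signs $\sigma_a$ in deterministic polynomial time such that*
$$\Big\|\sum\sigma_aZ_a\Big\|^2\le C\log(u+v)\max\Big\{\Big\|\sum Z_aZ_a^*\Big\|,\Big\|\sum Z_a^*Z_a\Big\|\Big\}.$$

For the algorithm, let $H_a$ be the Hermitian dilation of $Z_a$. By Lieb's concavity theorem, the signs can be chosen in turn without increasing $\mathrm{tr}\exp(\theta\sum_{a\le i}\sigma_aH_a+\frac{\theta^2}2\sum_{a>i}H_a^2)$.

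## 3 Copies of Low Rank Matrices

**Definition 3.1.** *A square matrix $Y$ is a $g$-copy of a square matrix $X$, possibly of another size, if $\tau f(|Y|)=g\,\tau f(|X|)$ for every function $f$ with $f(0)=0$. We call $g>0$ the gain.*

In this case $\mathrm{rk}Y=g\,\mathrm{rk}X$ and $\|Y\|=\|X\|$.

### 3.1 Nearly Orthogonal Images

Given matrices $A_1,\dots,A_d$ with domain $\mathbb C^D$, and a map $W:\mathbb C^k\to\mathbb C^D\otimes\mathbb C^{n_0}$, define the block row
$$\mathbf A[W]=\big[(A_1\otimes I)W\ \cdots\ (A_d\otimes I)W\big].$$
It has $dk$ columns. The following lemma is proved in Appendix A.

**Lemma 3.2.** *Let $R\ge2$ be a power of two, $0<\epsilon\le1/2$ and $\gamma=(\epsilon/R)^{C_1}$. Let $D\ge1/\gamma$ and $t$ be powers of two with $\log t\ge C\log^3((\log D)/\epsilon)$. In time $\mathrm{poly}(D,t)$ one can construct $d=tR$ matrices $A_a:\mathbb C^D\to\mathbb C^{tD/R}$ such that*
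$$\sum A_a^*A_a=dI,\qquad\sum A_aA_a^*=d(R/t)I,\tag{1}$$
*and the following holds for all $k,n_0$. Every contraction $W:\mathbb C^k\to\mathbb C^D\otimes\mathbb C^{n_0}$ with $\|\mathrm{tr}_DWW^*\|\le\gamma D$ satisfies*
$$\big\|\mathbf A[W]^*\mathbf A[W]-I_d\otimes W^*W\big\|_{S_1}\le\epsilon dk.$$

By (1), $\|\mathbf A[W]\|_{HS}=\sqrt d\,\|W\|_{HS}$ for every $W$. We now use an expander to replace the hypothesis on the partial trace by a bound on the rank.

**Proposition 3.3.** *Let $m,R\ge2$ be powers of two, $0<\epsilon\le1/m$ and $\alpha=(\epsilon/R)^{C_2}$. Let $n\ge1/\alpha$ and $t$ be powers of two with $\log t\ge C\log^3((\log R)/\epsilon)$.*

*In time $\mathrm{poly}(n,t)$ one can construct $D\le(R/\epsilon)^C$, matrices $A_a:\mathbb C^D\to\mathbb C^{tD/R}$ ($a\le d=tR$) satisfying (1), and an isometry $J:\mathbb C^n\to\mathbb C^D\otimes\mathbb C^{n_0}$ with $Dn_0=mn$. For every isometry $V:\mathbb C^k\to\mathbb C^n$ with $k\le\alpha n$, there is a decomposition*
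$$\mathbf A[JV]=F_0+\mathbf A[E]+\Xi\tag{2}$$
*and an isometry $F$ such that*
$$\|F_0\|\le1,\quad\|F_0-F\|_{HS}\le2\sqrt{dk/m},\quad\|E\|\le m^{-1/2},\quad\|\Xi\|_{HS}\le2\sqrt{\epsilon dk}.$$

*Proof.* Let $\gamma$ be as in Lemma 3.2. Apply Lemma 2.2 with $\lambda=\epsilon\gamma/(2m^2)$ and $n_0=n/D_0$. For large $C_2$ we have $D_0\le n$ and $\alpha\le\gamma\lambda$. Set $D=mD_0$, take the $A_a$ from Lemma 3.2, and define
$$Jx=m^{-1/2}(V_i^*x)_{i\le m}.$$

Let $q_i\in\mathbb M_{n_0}$ be the spectral projection of $\mathrm{tr}_{D_0}(V_i^*VV^*V_i)$ onto the eigenvalues above $\gamma D_0$. Then $\tau(q_i)\le k/(\gamma n)\le\lambda$. By Lemma 2.2, the projections $Q_i=\pi_i(q_i)$ satisfy
$$\sum_{i\ne i'}\mathrm{tr}(Q_iQ_{i'})\le m^2\cdot\frac k\gamma\cdot2\lambda=\epsilon k.\tag{3}$$

Split $JV=W+\widehat E$, where
$$W=m^{-1/2}\big(V_i^*(I-Q_i)V\big)_i,\qquad\widehat E=m^{-1/2}\big(V_i^*Q_iV\big)_i.$$
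The choice of $q_i$ gives $\|\mathrm{tr}_DWW^*\|\le\gamma D_0\le\gamma D$. Also $W^*W+\widehat E^*\widehat E=I$ and $m\widehat E^*\widehat E=V^*(\sum Q_i)V$.

Concatenate orthonormal bases of the ranges of the $Q_i$. Their Gram matrix has the same nonzero eigenvalues as $\sum Q_i$. By (3), its squared Hilbert–Schmidt distance from $I$ is at most $\epsilon k$. By interlacing, the eigenvalues $\mu_l$ of $m\widehat E^*\widehat E$ satisfy $\sum(\mu_l-1)_+^2\le\epsilon k$. Truncating the singular values of $\widehat E$ at $m^{-1/2}$ therefore gives
$$\widehat E=E+E',\qquad\|E\|\le m^{-1/2},\qquad\|E'\|_{HS}^2\le\epsilon k.$$

The matrix $\mathbf A[W]$ has $tmn/R\ge dk$ rows. So $\mathbf A[W]=F|\mathbf A[W]|$ for some isometry $F$. Put $F_0=F(I_d\otimes|W|)$. Lemma 3.2 and the Powers–Størmer inequality give $\|\mathbf A[W]-F_0\|_{HS}^2\le\epsilon dk$. Thus $\Xi=\mathbf A[W]-F_0+\mathbf A[E']$ has the required bound. Finally,
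$$\|F_0-F\|_{HS}^2\le d\,\mathrm{tr}(I-W^*W)=d\|\widehat E\|_{HS}^2\le4dk/m.\qquad\square$$

To apply the proposition to $X\in\mathbb M_n$, we write $X=VX_0V^*$, where $V$ is an isometry onto the sum of the ranges of $X$ and $X^*$. Then $k\le2n\,\mathrm{rk}X$, and $X_0$ has the same nonzero singular values as $X$.

### 3.2 Raising the Rank

**Lemma 3.4.** *Let $n$ and $G\ge2$ be powers of two, and let $0<\epsilon\le\min\{1/2,1/\log G\}$. There are a power of two $n'\le n2^{C\log^4(1/\epsilon)}$ and a linear map $\mathcal E:\mathbb M_n\to\mathbb M_{n'}$, constructible in time $\mathrm{poly}(n',G,1/\epsilon)$, such that:*

1. *$\|\mathcal EX\|_u\le G^{1/u}\|X\|_u$ for all $X$ and $1\le u\le2$.*
2. *If $\mathrm{rk}X\le\epsilon^{C_4}/G$, then some $G$-copy $Y$ of $X$ satisfies $\|\mathcal EX-Y\|_1\le\epsilon G\,\mathrm{rk}(X)\|X\|$.*

*Proof.* We first construct one step, whose gain is a power of two $g\in[2,G]$. Choose a power of two $m\in[400\epsilon^{-4},1600\epsilon^{-4}]$ such that $R=\sqrt{gm}$ is an integer. Apply Proposition 3.3 with error $1/m$ and the least permitted $t$. Put $B_a=(A_a\otimes I)J$ and
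$$\Gamma X=\sum_{a,a'}e_{a'}e_a^*\otimes B_aXB_{a'}^*.$$
The output has size $d\cdot tmn/R=mt^2n$. Here $mt^2\le2^{C\log^3(1/\epsilon)}$ and $d^2/(mt^2)=g$.

Let $\Pi$ be the swap on $\mathbb C^d\otimes\mathbb C^d$. For unit vectors $x,y$,
$$\Gamma(xy^*)=(I_d\otimes\mathbf A[Jx])\,\Pi\,(I_d\otimes\mathbf A[Jy])^*,$$
which has trace norm at most $d^2$. Hence $\|\Gamma X\|_1\le g\|X\|_1$. By (1), $\|\Gamma X\|_{HS}=d\|X\|_{HS}$, so $\|\Gamma X\|_2=\sqrt g\|X\|_2$.

If $\mathrm{rk}X\le\alpha/2$, write
$$\Gamma X=(I_d\otimes\mathbf A[JV])(\Pi\otimes X_0)(I_d\otimes\mathbf A[JV])^*.$$
By (2), $\|\mathbf A[JV]-F\|_{HS}\le5\sqrt{dk/m}$. Replacing $\mathbf A[JV]$ by $F$ on both sides produces a $g$-copy of $X$. The change has trace norm at most $10d^2k\|X\|/\sqrt m$. Its normalized $L_1$ norm is therefore at most $\epsilon^2g\,\mathrm{rk}(X)\|X\|$.

Choose $C_3$ so that $(\epsilon/g)^{C_3}\le\alpha/2$. The step then works whenever $\mathrm{rk}X\le(\epsilon/g)^{C_3}$. If $n<1/\alpha$, this condition forces $X=0$, and we use the zero map on $\mathbb M_n$ as the step.

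Now compose steps. When the gain still needed is $G'$, use $g=2^{\lceil(\log G')/C_3\rceil}$. With $C_4=2C_3$, the current copy has normalized rank at most $\epsilon^{C_4}/G'\le(\epsilon/g)^{C_3}$, as required. The number of steps is $O(\log(1/\epsilon))$, and it is also at most $\log G$. The $L_1$ bound on each step shows that the relative errors add, so they total at most $\epsilon^2\log G\le\epsilon$. This proves part 2. Part 1 follows by interpolation. □

### 3.3 Lowering the Size

**Lemma 3.5.** *Fix $1<q<2$. Let $\rho$ be a power of two, sufficiently large in terms of $q$, and put $\Lambda=2^{\log^5\rho}$. For every power of two $n\ge\Lambda$, there are a power of two $g\le\Lambda$ and a linear map $\mathcal C:\mathbb M_n\to\mathbb M_{n/\rho}$, constructible in time $\mathrm{poly}(n)$, such that:*

1. *$\|\mathcal CX\|_2\le\Lambda\sqrt g\|X\|_2$ for all $X$.*
2. *If $\mathrm{rk}X\le1/\Lambda$, then some $g$-copy $Y$ of $X$ satisfies*
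$$\|\mathcal CX-Y\|_u\le\rho^{-1}(g\,\mathrm{rk}X)^{1/u}\|X\|\qquad(1\le u\le q).$$

*Proof.* Let $b=\lceil4/(2/q-1)\rceil\ge4$. Apply Proposition 3.3 with
$$m=\rho^b,\qquad\epsilon=\rho^{-b^2},\qquad t=2^{\log^4\rho},\qquad R=tm\rho.$$
For large $\rho$ its hypotheses hold, and $d$, $D$ and $1/\alpha$ are all $2^{O(\log^4\rho)}$.

*Choosing a coupling.* Let $H$ be a normalized $d\times d$ Hadamard matrix. Apply Lemma 2.3 to the $d$ matrices $\bigoplus_aH_{aa'}A_{a'}$, indexed by $a'$. By (1), this gives an orthogonal matrix $O=H\cdot\mathrm{diag}(\pm1)$ such that every $A'_a=\sum_{a'}O_{aa'}A_{a'}$ satisfies
$$\|A'_a\|^2\le C\log(dD)\,m\rho.$$
Apply Lemma 2.3 again, now to the matrices $A'_a\otimes\overline{A'_a}$. We get signs for which $\Gamma Z=\sum\sigma_aA'_aZA_a'^*$ satisfies
$$\|\Gamma\|_{HS\to HS}\le C\log^{3/2}(dD)\,m\rho\sqrt d\le m\rho^2\sqrt d.\tag{4}$$
The same bound holds for $\Gamma\otimes\mathrm{id}$.

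Define $\mathcal CX=(\Gamma\otimes\mathrm{id})(JXJ^*)$ and $g=d\rho$. The output has size $tmn/R=n/\rho$, and (4) gives part 1.

*The error.* Assume $\|X\|=1$ and $\mathrm{rk}X\le1/\Lambda\le\alpha/2$. Put $P=(O^T\mathrm{diag}(\sigma)O)\otimes X_0$. Then
$$\mathcal CX=\mathbf A[JV]\,P\,\mathbf A[JV]^*,$$
and $Y=FPF^*$ is a $g$-copy of $X$. Using (2), write $\mathcal CX-Y=Z_1+Z_2+Z_3$, where
$$Z_1=F_0PF_0^*-FPF^*+F_0P\mathbf A[E]^*+\mathbf A[E]PF_0^*,$$
$$Z_2=\mathbf A[E]P\mathbf A[E]^*=(\Gamma\otimes\mathrm{id})(EX_0E^*),$$
$$Z_3=\Xi P\mathbf A[JV]^*+(F_0+\mathbf A[E])P\Xi^*.$$
We claim these upper bounds:

| | $\Vert Z_i\Vert_{S_1}/(dk)$ | $\Vert Z_i\Vert_{HS}/\sqrt{dk}$ |
|---|---|---|
| $Z_1$ | $6/\sqrt m$ | $6/\sqrt m$ |
| $Z_2$ | $1/m$ | $\rho^2$ |
| $Z_3$ | $6\sqrt\epsilon$ | $9m\rho^2$ |

The trace norm bounds, and the Hilbert–Schmidt bound on $Z_1$, follow from Hölder's inequality, Proposition 3.3 and $\|\mathbf A[E]\|_{HS}\le\sqrt{dk/m}$. For $Z_2$, combine (4) with $\|EX_0E^*\|_{HS}\le\sqrt k/m$. Each side supplies a factor $m^{-1/2}$, and together they cancel the factor $m$ in (4). The last entry follows from $Z_3=\mathcal CX-Y-Z_1-Z_2$ and (4).

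Let $\theta=2/u-1\ge4/b$. Interpolating each row gives
$$\frac{\|\mathcal CX-Y\|_{S_u}}{(dk)^{1/u}}\le\frac6{\sqrt m}+m^{-\theta}\rho^2+9m\rho^2\epsilon^{\theta/2}\le\frac{16}{\rho^2}.$$
Since $dk/(n/\rho)\le2g\,\mathrm{rk}X$, part 2 follows for $\rho\ge32$. □

## 4 The Construction and Its Remaining Ingredients

We need two more tools. The first places many smaller matrices in one matrix, with bounds that do not depend on their number.

**Lemma 4.1.** *Let $0<\lambda\le1/2$. Let $N$ and finitely many $n_1,n_2,\dots$ be powers of two with $n_j\le N2^{-C\log^2(2j/\lambda)}$. In time $\mathrm{poly}(N)$ one can construct linear maps $\iota_j:\mathbb M_{n_j}\to\mathbb M_N$ such that:*

1. *$\iota_jZ$ is a $1$-copy of $Z$.*
2. *$\|\sum\iota_jZ_j\|_2^2\le2\sum\|Z_j\|_2^2$ for all $Z_j$.*
3. *If $\|Y_j\|\le K$ and $\sum\mathrm{rk}Y_j\le\lambda$, then there is $Y\in\mathbb M_N$ with $\|\sum\iota_jY_j-Y\|_1\le3K\lambda^{3/2}$ and $\tau f(|Y|)=\sum\tau f(|Y_j|)$ whenever $f(0)=0$.*

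*Proof.* Use a prefix-free code to assign to $j$ a leaf of a binary tree, at depth at most $2\log j+1$. Put $\mathbb M_N$ at the root. Embed the algebras of two siblings at depth $i$ into the algebra of their parent by Lemma 2.2, with $m=2$ and error $\lambda2^{-i-1}$. Composing along paths gives unital $*$-embeddings $\pi_j:\mathbb M_{N_j}\to\mathbb M_N$ with $N/N_j=2^{O(\log^2(2j/\lambda))}$. In particular $N_j\ge2n_j$.

For traceless $Z_j$, induction up the tree gives
$$\Big\|\sum\pi_jZ_j\Big\|_2^2\le\prod_{i\ge1}(1+\lambda2^{-i-1})\sum\|Z_j\|_2^2\le(1+\lambda)\sum\|Z_j\|_2^2.\tag{5}$$
Define $\iota_jZ=\pi_j(Z\otimes\Delta_j)$, where $\Delta_j$ is a traceless diagonal sign matrix of size $N_j/n_j$. Parts 1 and 2 follow.

For part 3, take reduced singular value decompositions $\iota_jY_j=U_j\Sigma_jV_j^*$. Their sum is $U\Sigma V^*$, where $U=[U_1\,U_2\cdots]$, $V=[V_1\,V_2\cdots]$ and $\Sigma=\bigoplus\Sigma_j$. The projection $P_j=U_jU_j^*$ lies in the range of $\pi_j$. Applying (5) to the traceless parts of these projections gives
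$$\|U^*U-I\|_{HS}^2=\sum_{j\ne j'}\mathrm{tr}(P_jP_{j'})\le2\lambda^2N.$$
The matrix $U$ has at most $\lambda N$ columns, all of unit length. By the polar decomposition it is within $\lambda\sqrt{2N}$ of an isometry $U_0$ in Hilbert–Schmidt norm. Likewise $V$ is close to an isometry $V_0$. Take $Y=U_0\Sigma V_0^*$. The error in trace norm is at most $2K\cdot\lambda\sqrt{2N}\cdot\sqrt{\lambda N}$. □

The second tool converts a known distribution of singular values into a known norm.

For $K\ge2$, let $\mu_K$ be the free compound Poisson law whose free cumulants are
$$\kappa_l=\int_{1/K}^Kx^{2l}\,p\,x^{-p-1}dx.$$
It is compactly supported on $[0,\infty)$. Its $l$-th moment is $\sum_\pi\prod_{B\in\pi}\kappa_{|B|}$, summed over the noncrossing partitions $\pi$ of $\{1,\dots,l\}$ (see [NS06]). Put $\beta_K=(\int x^{r/2}d\mu_K)^{1/r}$. The law $\mu_K$ is the free convolution of $\mu_2$ with another law on $[0,\infty)$. Hence $\beta_K\ge\beta_2>0$.

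**Lemma 4.2.** *Fix $K\ge2$, an integer $M\ge1$ and $\zeta>0$. There are $\xi>0$ and an integer $L$ such that, for every $N$, one can construct in time $\mathrm{poly}(N)$ a linear map $\Psi:\mathbb M_N\to\mathbb M_{LN}$ satisfying:*

1. *$\|\Psi Z\|_r\le\min\{M^{1/r}\|Z\|_r,\ M^{1/2}\|Z\|_2\}$ for all $Z$.*
2. *Suppose that the nonzero singular values of $Y$ lie in $[1/K,K)$ and*
$$\big|M\tau\mathbf 1[|Y|\ge x]-(x^{-p}-K^{-p})\big|\le\xi\qquad(1/K\le x\le K).\tag{6}$$
*Then $\big|\|\Psi Y\|_r-\beta_K\big|\le\zeta$.*

*Proof.* Let $h$ be a large constant. For $i\le hM$, choose independently a uniform vector $v_i\in\{\pm h^{-1/2}\}^h$ and a uniform unitary $U_i$ from the list of $8^h$ in Lemma 2.1. Form the $hN\times hMN$ block row $[v_i\otimes U_iZ]_i$. Its product with its adjoint is
$$H=\sum_iv_iv_i^*\otimes U_iZZ^*U_i^*.$$
Pad the block row with zeros to make it square, and multiply by $M^{1/r}$. Let $\Psi Z$ be the direct sum of these matrices over all choices of the $v_i$ and $U_i$. The number of choices does not depend on $N$, and
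$$\|\Psi Z\|_r^r=\mathbb E\,\tau H^{r/2}.$$
By subadditivity, this is at most $M\|Z\|_r^r$. By concavity, it is at most $(\mathbb E\tau H)^{r/2}=(M\|Z\|_2^2)^{r/2}$. This proves part 1.

Now take $Z=Y$ and put $Q=YY^*$. Expand $\mathbb E\tau H^l$, and group the index sequences $(i_1,\dots,i_l)$ by the partition $\pi$ recording equal indices. There are $(1+O(1/h))(hM)^{|\pi|}$ sequences of type $\pi$. Each contributes $w_\pi u_\p i$, that is, the product of
$$w_\pi=\mathbb E\,\tau\prod_av_{i_a}v_{i_a}^*\qquad\text{and}\qquad u_\pi=\mathbb E\,\tau\prod_aU_{i_a}QU_{i_a}^*.$$
The usual moment count for the Marchenko–Pastur law gives $h^{|\pi|}w_\pi=1$ when $\pi$ is noncrossing, and $h^{|\pi|}w_\pi=O_l(1/h)$ otherwise. Always $|u_\pi|\le K^{2l}$.

A noncrossing partition has a block $B$ that is an interval. Averaging over its unitary replaces the corresponding factors by $\tau(Q^{|B|})I$. By Lemma 2.1 and Cauchy–Schwarz, this changes $u_\pi$ by at most $0.81^hK^{2l}$. Removing the blocks one at a time, we obtain
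$$\mathbb E\,\tau H^l=\sum_{\pi\text{ noncrossing}}\ \prod_{B\in\pi}M\tau(Q^{|B|})+O_{l,K,M}(1/h).$$
By (6), $M\tau(Q^l)=\kappa_l+O_{l,K}(\xi)$.

Thus, as $h\to\infty$ and $\xi\to0$, every moment of the average spectral law of $H$ tends to the corresponding moment of $\mu_K$, uniformly in $N$ and $Y$. A compactly supported law is determined by its moments, and the bounded second moments give uniform integrability. Hence $\mathbb E\tau H^{r/2}\to\beta_K^r$ uniformly, which proves part 2. □

**The map.** Let $n$ be a large power of two and $q=(p+2)/2$. The construction has three constant parameters, chosen in Section 5: a power of two $K\ge2$, an integer $M\ge2K^2$, and an integer $s_0$. Take $\Psi$, $L$ and $\xi$ from Lemma 4.2 with $\zeta=\epsilon\beta_2/5$. Let $N$ be the largest power of two with $LN\le\eta n$.

Put $s_1=\lceil\log_4n\rceil$. For each scale $s$ with $s_0\le s<s_1$, define the following.

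- $\rho_s=2^{\lceil\log s\rceil^5}$, and $c_s$ is the least power of two that is at least $(2s)^{C_4}$.
- $\mathcal C_s$ is the map of Lemma 3.5 for $\rho_s$. Its gain $g'_s$ and its parameter $\Lambda_s$ are $2^{o(s)}$.
- $\mathcal E_s$ is the map of Lemma 3.4 on $\mathbb M_{n/\rho_s}$, with gain $G_s=4^s/(c_sg'_s)$ and error $1/(2s)$.

Cut each range $(4^s,4^{s+1}]$ into $3c_s$ intervals of length $4^s/c_s$. Number all these intervals from left to right by $j=1,2,\dots$. Let $s(j)$, $g_j$ and $b_j$ be the scale, the length and the right endpoint of interval $j$. Thus $g_j=G_{s(j)}g'_{s(j)}$ and $j\le s(j)^{O(1)}$.

The output of $\mathcal E_s\mathcal C_s$ has size at most $n2^{O(\log^4s)-\log^5s}$, while $N=\Omega(n)$ with a constant independent of $s_0$. So for large $s_0$ and $n$, all the maps above exist, and Lemma 4.1 applies to their output sizes with $\lambda=K^2/M$. Define
$$a_j=(Mb_j)^{-1/p},\qquad\Theta X=\sum_j\iota_j\,\mathcal E_{s(j)}\,\mathcal C_{s(j)}(a_jX),\qquad T=\beta_K^{-1}\Psi\Theta.$$

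## 5 Analysis of the Construction

Throughout this section $\|X\|_p=1$.

### 5.1 Counting Singular Values

Define
$$\nu(x)=M\sum_jg_j\,\tau\mathbf 1[a_j|X|\ge x].$$

**Lemma 5.1.** *For all $x>0$, we have $\nu(x)\le x^{-p}$. For $x\ge1/K$,*
$$\nu(x)\ge(1-1/c_{s_0})x^{-p}-KM4^{s_0}\|X\|_1.$$

*Proof.* For a singular value $\sigma$ of $X$, put $z=(\sigma/x)^p/M$. Then $a_j\sigma\ge x$ exactly when $b_j\le z$. The intervals with $b_j\le z$ have total length at most $z$. Averaging over $\sigma$ gives the upper bound.

If $x\ge1/K$, then $z\le nK^p/M\le4^{s_1}$. Those intervals then have total length at least $z-\min\{z,4^{s_0}\}-z/c_{s_0}$. Also
$$M\min\{z,4^{s_0}\}\le(\sigma/x)M4^{s_0}\le KM4^{s_0}\sigma.$$
Average over $\sigma$ again. □

We split the singular value decomposition of $a_jX$ into windows. Let $X_{j,*}$ be the part with singular values in $[1/K,K)$. For each $x=2^l$, $l\in\mathbb Z$, with $x\le1/K$ or $x\ge2K$, let $X_{j,x}$ be the part with singular values in $[x/2,x)$. Only finitely many parts are nonzero. Lemma 5.1 gives
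$$M\sum_jg_j\,\mathrm{rk}X_{j,*}\le K^2,\qquad M\sum_jg_j\,\mathrm{rk}X_{j,x}\le4x^{-p}.\tag{7}$$
Markov's inequality gives
$$\mathrm{rk}X_{j,*}\le4^{-s(j)},\qquad\mathrm{rk}X_{j,x}\le4x^{-p}4^{-s(j)}.\tag{8}$$

### 5.2 Proof of Theorem 1.3

Write $s=s(j)$ when $j$ is understood. For large $s_0$ we have $4\cdot2^{-s}\le1/\Lambda_s$. By (8), Lemma 3.5(2) then applies to $X_{j,*}$, and to $X_{j,x}$ whenever $x^p\ge2^{-s}$. Let $Y'_{j,*}$ and $Y'_{j,x}$ be the resulting $g'_s$-copies. Put $Y'_{j,x}=0$ when $x^p<2^{-s}$. For each window $w$, set
$$Z_w=\sum_j\iota_j\mathcal E_{s(j)}Y'_{j,w}.$$

The first lemma says that the errors made in lowering the size are negligible.

**Lemma 5.2.** *For fixed $K$ and $M$, the quantity $\|\Theta X-\sum_wZ_w\|_r$ tends to $0$ as $s_0\to\infty$, uniformly in $n$ and $X$.*

*Proof.* Put $\Delta_{j,w}=\mathcal E_s(\mathcal C_sX_{j,w}-Y'_{j,w})$. We use Lemmas 3.4(1) and 3.5, the bounds (7), and $r<p<q<2$. There are four cases.

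- For the central window, $\|\Delta_{j,*}\|_r\le K/\rho_s$.
- For $x\ge2K$, $\|\Delta_{j,x}\|_r\le4x^{1-p/r}/\rho_s$.
- For $x\le1/K$ with $x^p\ge2^{-s}$, $\|\Delta_{j,x}\|_r\le\|\Delta_{j,x}\|_q\le4x^{1-p/q}/\rho_s$.
- For $x^p<2^{-s}$, $\|\Delta_{j,x}\|_r\le\|\Delta_{j,x}\|_2\le2\Lambda_sx^{1-p/2}$.

Each of the last three bounds sums geometrically over its range of $x$. The maps $\iota_j$ preserve $L_r$ norms, so the total error is
$$O_{p,r}\Big(\sum_{s\ge s_0}c_s\big(K/\rho_s+\Lambda_s2^{-s(1/p-1/2)}\big)\Big).$$
This is the tail of a convergent series, since $c_s$ is polynomial in $s$, $\rho_s$ is superpolynomial, and $\Lambda_s=2^{o(s)}$. □

Next, only the central window contributes.

**Lemma 5.3.** $\sum_{w\ne*}\|\Psi Z_w\|_r=O_{p,r}(K^{p/2-1}+K^{1-p/r})$.

*Proof.* By (7) and Lemmas 3.4(1) and 4.1,
$$M\|Z_x\|_1\le4x^{1-p},\qquad M\|Z_x\|_2^2\le8x^{2-p}.$$
Hölder's inequality gives, for every $Z$,
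$$M\|Z\|_r^r\le(M\|Z\|_1)^{2-r}(M\|Z\|_2^2)^{r-1}.\tag{9}$$
So $M\|Z_x\|_r^r\le8x^{r-p}$. Lemma 4.2(1) now yields
$$\|\Psi Z_x\|_r\le8\min\{x^{1-p/2},x^{1-p/r}\}.$$
Sum the first bound over $x\le1/K$ and the second over $x\ge2K$. □

Finally, the central window is close to a matrix with the intended singular values.

**Lemma 5.4.** *There is $Y\in\mathbb M_N$ whose nonzero singular values lie in $[1/K,K)$, such that*
$$M\tau\mathbf 1[|Y|\ge x]=\nu(x)-\nu(K)\qquad(1/K\le x\le K)$$
*and*
$$\|\Psi(Z_*-Y)\|_r^r\le\big(K^3/s_0+3K^4/\sqrt M\big)^{2-r}(6K^4)^{r-1}.$$

*Proof.* By (8),
$$\mathrm{rk}Y'_{j,*}\le g'_s4^{-s}=\frac1{c_sG_s}\le\frac{(2s)^{-C_4}}{G_s}.$$
Lemma 3.4(2) therefore gives a $g_j$-copy $Y_j$ of $X_{j,*}$ with
$$\|\mathcal E_sY'_{j,*}-Y_j\|_1\le Kg_j\,\mathrm{rk}(X_{j,*})/s_0.$$
By (7), $\sum\mathrm{rk}Y_j\le K^2/M=\lambda$. Let $Y$ be given by Lemma 4.1(3). Its singular values are as stated, and
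$$M\|Z_*-Y\|_1\le K^3/s_0+3K^4/\sqrt M.$$
Also $M\|Y\|_2^2\le K^4$, and $M\|Z_*\|_2^2\le2K^4$ by Lemma 4.1(2). Hence $M\|Z_*-Y\|_2^2\le6K^4$. Apply (9) and Lemma 4.2(1). □

*Choosing the constants.* Recall that $\zeta=\epsilon\beta_2/5$. We proceed in this order.

1. Choose $K$ so that the sum in Lemma 5.3 is at most $\zeta$.
2. Choose $M$ so that Lemma 5.4 gives $\|\Psi(Z_*-Y)\|_r\le\zeta$ for all large $s_0$. This fixes $L$ and $\xi$.
3. Choose $s_0$ large enough for all earlier requirements, so that the error in Lemma 5.2 is at most $\zeta/M$, and so that $K^2/c_{s_0}\le\xi/4$.
4. Put $\delta=\xi/(4KM4^{s_0})$.

The three lemmas and Lemma 4.2(1) give
$$\|\Psi\Theta X-\Psi Y\|_r\le3\zeta.$$
Since $\|\Psi Y\|_r\le\sqrt M\|Y\|_2\le K^2$, the first assertion of the theorem follows.

If $\|X\|_1\le\delta$, Lemma 5.1 gives $|\nu(x)-x^{-p}|\le\xi/2$ on $[1/K,K]$. So $Y$ satisfies (6), and
$$\big|\|TX\|_r-1\big|\le4\zeta/\beta_K\le4\epsilon/5.$$

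*General $n$.* Use $\eta/2$ in place of $\eta$, pad $X$ with zeros to the next power of two, and rescale. Padding multiplies $\|X\|_p$ by a known factor and does not increase $\|X\|_1/\|X\|_p$.

*Running time.* There are polylogarithmically many indices $j$. Since $s\le\log n$, every $\Lambda_s$ is $n^{o(1)}$. Every intermediate matrix has size $O(n)$, so each map is constructed in polynomial time. For rational $p$ and $r$ we can compute the entries of $T$ to within $n^{-10}$, after replacing $\beta_K$ by a close rational constant. The remaining margin of $\epsilon/5$ absorbs this rounding. □

## A A Low Dimension Decoupling Family

We prove Lemma 3.2. In the language of quantum information, it asks for decoupling with a short seed, a topic discussed in [BFSS14]. Averaging over pseudorandom Pauli matrices goes back to [AS04]. We use Pauli subgroups defined by a linear extractor. A *state* is a positive matrix of trace one.

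**Theorem A.1** ([DPVR12]; see [MPS12, Section III.A] for this instance). *For $1\le\ell\le2b$ and $0<\epsilon'\le1/2$, there are linear maps $L_1,\dots,L_t:\mathbb F_2^{2b}\to\mathbb F_2^\ell$, constructible in time $\mathrm{poly}(b,t)$, where $t$ is a power of two and $\log t=O(\log^3(b/\epsilon'))$. They have the following property.*

*Let $(\omega_z)_{z\in\mathbb F_2^{2b}}$ be states of any common size, with average $\bar\omega$. Suppose that for some state $\omega'$ and all $z$,*
$$4^{-b}\omega_z\le2^{-\ell}(\epsilon'/\ell)^C\omega'.$$
*Then*
$$\mathbb E_y\sum_{x\in\mathbb F_2^\ell}\Big\|4^{-b}\sum_{z:L_yz=x}\omega_z-2^{-\ell}\bar\omega\Big\|_{S_1}\le2\epsilon'.\tag{10}$$

This is the quantum-proof strong extractor property of Trevisan's construction, for a uniform source with side information. Its one-bit extractor is the Reed–Solomon–Hadamard code, so the map is linear for each seed $y$.

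*Proof of Lemma 3.2.* Write $D=2^b$, $\epsilon'=\epsilon/8$ and $\ell=2\log R+\lceil\log(3/\epsilon')\rceil$. Choose $C_1$ so that $2\gamma\le2^{-\ell}(\epsilon'/\ell)^C$. Take the maps of Theorem A.1, repeated equally often to reach the prescribed $t$.

Index the Pauli matrices $P_z\in\mathbb M_D$ by $z\in\mathbb F_2^{2b}$. They satisfy $P_wP_z=(-1)^{[w,z]}P_zP_w$, where $[\cdot,\cdot]$ is the standard symplectic form. Let $\mathcal W_y$ consist of those $w$ for which $z\mapsto[w,z]$ lies in the row space of $L_y$. Taking all $\omega_z$ equal in (10) shows that $\dim\mathcal W_y=\ell$ for all but a $2\epsilon'$ fraction of the seeds.

*Step 1: making the subspaces nearly symplectic.* Theorem A.1 is unaffected by an invertible linear change of the variable $z$. We may therefore apply a common invertible map $S$ to all the $\mathcal W_y$.

If the form has rank $\varrho$ on a subspace $\mathcal W$, then
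$$2^{-\varrho}=\mathbb E_{w,w'\in\mathcal W}(-1)^{[w,w']}.$$
For linearly independent $w,w'$ and uniform $S$, the expectation of $(-1)^{[Sw,Sw']}$ is $-2/(4^b-2)<0$. A random pair in an $\ell$-dimensional space is dependent with probability at most $3\cdot2^{-\ell}$. So for some $S$, the average of $2^{-\varrho}$ over the $\ell$-dimensional spaces $S\mathcal W_y$ is at most $3\cdot2^{-\ell}$.

We find $S$ by conditional expectations, one column at a time. Given the first columns, the pair $(Sw,Sw')$ is uniform on an explicit set of at most $D^4$ pairs, so this takes time $\mathrm{poly}(D,t)$.

After this change, Markov's inequality shows that for all but a $3\epsilon'$ fraction of the seeds, $\mathcal W_y$ contains a nondegenerate subspace $\mathcal W'_y$ of dimension $2\log R$. Call these seeds good. For a good seed, compute a symplectic basis adapted to $\mathcal W'_y\oplus\mathcal W_y'^{\perp}$. The corresponding Clifford unitary
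$$U_y:\mathbb C^D\to\mathbb C^R\otimes\mathbb C^{D/R}$$
carries the Pauli matrices of these two subspaces, up to phases, to those of the two tensor factors. For the other seeds take $U_y=I$.

*Step 2: decoupling.* Let $G\in\mathbb M_D\otimes\mathbb M_k$ be positive, with $\mathrm{tr}_DG\le I$ and $\|G\|\le\gamma D$. We claim that
$$\mathbb E_y\big\|\mathrm{tr}_{D/R}(U_yGU_y^*)-R^{-1}I_R\otimes\mathrm{tr}_DG\big\|_{S_1}\le\epsilon k.\tag{11}$$
Here $U_y$ acts on the factor $\mathbb C^D$, as does $P_z$ below.

Adding $D^{-1}I_D\otimes(I-\mathrm{tr}_DG)$ to $G$ leaves the left side unchanged. So we may assume $\mathrm{tr}_DG=I$ and $\|G\|\le2\gamma D$. The states $\omega_z=P_zGP_z^*/k$ then have average $\bar\omega=I/(Dk)$, and $4^{-b}\omega_z\le2\gamma\bar\omega$. Hence (10) applies.

For a good seed, the restriction of $[\cdot,z]$ to $\mathcal W'_y$ is a surjective linear function of $L_yz$. Group the terms of (10) by the value of this function, and use the triangle inequality. The $R^2$ grouped differences are conjugate to each other by Pauli matrices. So the sum in (10) for this seed is at least
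$$\Big\|\mathbb E_{z\in\mathcal W_y'^{\perp}}\omega_z-\bar\omega\Big\|_{S_1}=\frac1k\big\|\mathrm{tr}_{D/R}(U_yGU_y^*)-R^{-1}I\big\|_{S_1}.$$
The equality holds because averaging over all Pauli conjugations on a factor replaces that factor by the normalized identity. For any seed, the right side is at most $2$. Its average is therefore at most $2\epsilon'+2\cdot3\epsilon'=\epsilon$, which proves (11).

*Step 3: the matrices.* For $y\le t$ and $i\le R$, define
$$A_{y,i}=\sqrt R\;e_y\otimes\big((e_i^*\otimes I_{D/R})\overline{U_y}\big).$$
Then $\sum A_{y,i}^*A_{y,i}=tR\,I$ and $\sum A_{y,i}A_{y,i}^*=R^2I$, which is (1).

Given $W$, let $W_a=(e_a^*\otimes I)W$ for $a\le D$, and let $G=(W_a^*W_{a'})_{a,a'}$. This matrix is positive, and
$$\mathrm{tr}_DG=W^*W\le I,\qquad\|G\|=\Big\|\sum W_aW_a^*\Big\|=\|\mathrm{tr}_DWW^*\|\le\gamma D.$$
The matrix $\mathbf A[W]^*\mathbf A[W]$ is block diagonal in $y$, and its $y$-th block is $R\,\mathrm{tr}_{D/R}(U_yGU_y^*)$. By (11), its trace norm distance from $I_d\otimes W^*W$ is at most $tR\,\epsilon k=\epsilon dk$. □
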